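# Exchangeable Source Tasks Can Replace Importance Weights: Optimal Calibration Transfer under Task-Independent Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Difficulty-calibrated conformal prediction transfers uncertainty information from a source task to a target task. Its theory needs the true covariate-shift weights, and its advantage rests on a multiplicative model linking source difficulty to target error. We show that enough source tasks make both unnecessary for approximate coverage, and we determine how many.

We assume bounded losses, exchangeable tasks, a common known distribution of calibration inputs, and sources that can estimate their own calibration errors accurately. We construct one randomized prediction rule that uses no test inputs and no weights. Fix any covariate shift that does not depend on the tasks and whose density ratio has second moment at most a given $\chi\ge2$. With probability $1-\delta$, the rule's coverage under that shift is within $\varepsilon$ of nominal, and its pinball loss exceeds that of the best convex combination of given baselines by at most $\varepsilon$. For a fixed number of baselines, this takes
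$$
n=O\!\left(\frac{\chi\log(1/\delta)}{\varepsilon^2}\right)\ \text{target labels},\qquad M=O\!\left(\frac{\log\chi}{\delta\varepsilon^2}\right)\ \text{source tasks},
$$
whatever the input space. For a fixed nominal level and small $\varepsilon$ and $\delta$, both bounds are optimal up to constants. The first is needed even when the weights are known, and the second however many target labels are available. The optimal procedure takes exponential time. A polynomial-time variant has mean error $O(\sqrt{\chi/n}+\sqrt{\chi/M})$, plus a source estimation term.

## 1 Introduction

A pretrained model is usually adapted many times. Older adaptations accumulate labels, while each new one starts with few and may be deployed on inputs unlike those it was calibrated on. Weighted conformal prediction (WCP) corrects for such a shift if the density ratio is known (Tibshirani et al., 2019). For text or molecules, that ratio is hard to estimate, and the deployment distribution may not be available at calibration time.

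Anonymous (2027) asked whether a source task can supply information for calibration as well as for prediction. Their method, Difficulty-Calibrated Conformal Prediction (DC-CP), rescales the target loss by a function of a source-derived difficulty $D(x)$ and then applies WCP. They prove that it balances coverage across difficulty levels, in the population limit, under the Difficulty Transfer Hypothesis
$$
\ell_T=g(D(X))\,Z,\qquad Z\perp\!\!\!\perp X. \tag{DTH}
$$
This hypothesis assumes that the source has already found everything that makes a target input hard. Their finite-sample coverage guarantee also needs exact weights, which are unavailable in both of their main real-data studies. What can source tasks provably contribute when neither condition holds?

We answer this for exchangeable tasks with bounded losses and a common known input distribution. Each source *replays* the small-sample calibration that the target will face. It then uses its remaining data to learn where that calibration went wrong. Provided these source estimates are accurate, the target attains the error rate that would be optimal if the weights were known. The guarantee holds for each task-independent shift whose density ratio has bounded second moment. The ratio need not be smooth or belong to a class of bounded complexity, and no model links the losses of different tasks.

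We also prove matching lower bounds. A more severe shift raises the number of target labels linearly in $\chi$, but raises the number of source tasks only logarithmically. Below that number of tasks, no target sample size suffices uniformly over input spaces. In particular, a single source cannot give this guarantee without a further assumption such as DTH.

## 2 Methods

### 2.1 Calibration under covariate shift

Calibration inputs follow a known distribution $P$ on a standard Borel space $\mathcal X$. We write $\langle u,v\rangle=\mathbb E_P[uv]$, and $\|\cdot\|_1,\|\cdot\|_2$ for the norms of $L^1(P)$ and $L^2(P)$. A shift is identified with its density ratio $w$. For $\chi\ge2$, let
$$
\mathcal W_\chi=\{w\ge0:\ \mathbb E_Pw=1,\ \mathbb E_Pw^2\le\chi\}.
$$
This set includes the conditional distribution of every subpopulation of mass at least $1/\chi$.

A *task* $\tau$ consists of two objects.

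- The conditional law, given $X$, of the loss $S=\ell(Y,\mu(X))\in(0,1]$ of an already fitted predictor. This law may have atoms or be degenerate.
- Baseline thresholds $g_1,\dots,g_p:\mathcal X\to[0,1]$, fitted beforehand, with $g_1\equiv0$ and $g_2\equiv1$. Their convex hull is denoted $\mathcal G$.

Output spaces, predictors and baselines may differ between tasks. A general nonnegative loss can be mapped into $(0,1]$ by a strictly increasing function, in which case efficiency is measured on the new scale.

The class $\mathcal G$ contains every constant threshold, and hence the population WCP threshold for every shift. If the baselines include indicators $\mathbf 1\{D(x)\ge d_i\}$, then $\mathcal G$ contains every nondecreasing $[0,1]$-valued step function of $D$ on that grid. These are DC-CP thresholds with an isotonic link.

A *rule* assigns to each $x$ a possibly random threshold $q\in[0,1]$ and returns $\{y:\ell(y,\mu(x))\le q\}$. For a miscoverage level $\alpha\in(0,1)$, define the coverage residual and the pinball loss by
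$$
\eta=\mathbf 1\{S>q\}-\alpha,\qquad \rho(S,q)=(\mathbf 1\{S>q\}-\alpha)(S-q).
$$
The error of a rule under $w$ is
$$
\operatorname{err}(w)=\max\Big\{\,|\mathbb E_w\eta|,\ \ \mathbb E_w\rho(S,q)-\min_{g\in\mathcal G}\mathbb E_w\rho(S,g(X))\Big\}. \tag{1}
$$
Here $\mathbb E_w$ averages over a fresh test example with $X\sim w\,dP$ and over its random threshold. The task and the calibration sample are held fixed.

The first term in (1) is the coverage error. The second compares the rule with the best baseline for an oracle that knows the test distribution. For absolute errors, differences in pinball loss are $\alpha/2$ times differences in the usual interval score. This term excludes the useless rule that returns everything with probability $1-\alpha$ and nothing otherwise.

### 2.2 Replay-Calibrated Prediction

Let $A=\{+,-,1,\dots,p\}$, and define
$$
f_\pm(x,q)=\pm1,\qquad f_i(x,q)=g_i(x)-q.
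$$
The *profile* of a rule on a task is the collection of functions
$$
R^a(x)=\mathbb E[\eta\,f_a(x,q)\mid X=x]\in[-1,1],\qquad a\in A.
$$
Two scalar functions determine it, because $R^-=-R^+$ and $R^i=g_iR^++R^1$.

Since $\rho(S,g)\ge\eta\,(S-g)$ for either value of $\eta$, we have $\rho(S,q)-\rho(S,g)\le\eta\,(g-q)$. The right side is affine in $g$, so
$$
\operatorname{err}(w)\le\max_{a\in A}\langle w,R^a\rangle. \tag{2}
$$

Replay-Calibrated Prediction (RCP) transfers estimated profiles. It uses a subroutine $\mathrm{Cal}(\pi)$, which takes $n$ labelled examples and a distribution $\pi$ over shifts, and returns a rule that is accurate for most shifts drawn from $\pi$.

The sources $\tau_1,\dots,\tau_M$ are processed in order:

1. Source $j$ runs $\mathrm{Cal}(\pi_j)$ on $n$ of its own examples.
2. It estimates the profile $R_j$ of the resulting rule from its other data.
3. The estimate $\hat R_j$ is used to form $\pi_{j+1}$, which emphasizes shifts that have hurt several sources.

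The target $\tau_0$ draws $J$ uniformly from $\{1,\dots,M\}$ and runs $\mathrm{Cal}(\pi_J)$ on its $n$ examples. Given the tasks, all samples are independent. No observations are paired, and no source response is needed at test time. Section A gives the full algorithm.

### 2.3 Why RCP works

A profile is a bounded function, and a shift hurts a task only if it correlates with that task's profile. There are two cases.

If the profiles of different tasks share a pattern, earlier tasks reveal it. Later tasks can then correct it with their own few labels.

If the profiles share no pattern, a single shift cannot correlate with many of them. For independent sign patterns, a density of relative entropy $\log\chi$ has correlation above $\varepsilon$ with only $O(\log\chi/\varepsilon^2)$ of them. This is the phenomenon behind the lemma of Chang (2002).

So difficulty that does not transfer is harmless for most tasks under any fixed shift. RCP exploits this for arbitrary tasks, even though each profile depends on the corrections made before it.

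**Theorem 1** (Sample complexity of calibration transfer; informal)**.** *In the setting of Section 2.1, fix $\alpha$ and $p$, and let $\varepsilon$ and $\delta$ be small. Suppose that the tasks are exchangeable and that source profiles can be estimated to accuracy $\varepsilon/6$ against every shift in $\mathcal W_\chi$. To guarantee*
$$
\mathbb P\{\operatorname{err}(w)>\varepsilon\}\le\delta\qquad\text{for each fixed }w\in\mathcal W_\chi,
$$
*uniformly over input spaces and task distributions, it is necessary and sufficient, up to constant factors, to have*
$$
n\gtrsim\frac{\chi\log(1/\delta)}{\varepsilon^2}\qquad\text{and}\qquad M\gtrsim\frac{\log\chi}{\delta\varepsilon^2}.
$$

The probability is over the tasks, the data and the algorithm's choices. Theorems 2 and 4 give the formal statements.

## 3 Related work

With known weights, the training-conditional accuracy and minimax limits of weighted calibration are studied by Pournaderi (2026a) and Isaev et al. (2026). With unknown weights, guarantees depend on the accuracy of an estimated ratio or outcome model (Lei & Candès, 2021; Yang et al., 2024), or on what a low-dimensional sketch leaves out (Pournaderi, 2026b).

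The closest weight-free guarantees protect a prescribed class of shifts. They include universal adaptability (Kim et al., 2022), its extension to prediction sets (Deng et al., 2023), multivalid prediction (Jung et al., 2023) and conditional conformal prediction (Gibbs et al., 2025). These results apply to a single task and pay for the complexity of the class in target labels. Our guarantee holds for most tasks, and its target sample size has no such dependence. The class may be all of $\mathcal W_\chi$.

Exchangeable auxiliary tasks are used by Fisch et al. (2021) and Park et al. (2022), whose coverage guarantees concern the new task's own input distribution. Min et al. (2026) use auxiliary data to improve localized calibration. Hore et al. (2026) use localization to combine sources that share one conditional outcome law. We know of no earlier result in which auxiliary tasks replace the density ratio over an unstructured class of shifts, or which determines the number of tasks needed.

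Table 1: Routes to coverage under covariate shift.

| Method | Information about the shift | Further requirement |
|---|---|---|
| WCP | exact ratio | none |
| DC-CP | exact ratio | DTH, for balanced coverage |
| Estimated weights | test inputs | accurate ratio or outcome model |
| Class-based calibration | a class containing the ratio | enough target labels for that class |
| RCP | second-moment bound, independence from the tasks | exchangeable, well-sampled sources and known $P$ |

Several of our tools are established ones.

- Choosing a forecast so that a bettor cannot gain is defensive forecasting (Vovk et al., 2005). Its kernel form is due to Vovk (2007); see also Perdomo & Recht (2025). Betting has been applied to quantiles by Bharti et al. (2026) and Antonov et al. (2026).
- Inequality (2) follows the outcome-indistinguishability approach to loss minimization (Gopalan et al., 2023).
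- Running an online learner on every short subsequence is an idea of Ben-David et al. (2009).
- The spectral potential in Section B.5 is related to the barrier method of Batson et al. (2012).

Our contribution is the replay scheme that couples calibration within a task to learning across tasks, together with the matching bounds.

## 4 Results

### 4.1 Main result I: oracle accuracy without weights

RCP takes as input a nonempty closed convex set $\mathcal W\subseteq\mathcal W_\chi$ in $L^2(P)$, a fixed guess $w_0\in\mathcal W$, and parameters $\delta\in(0,1/3)$ and $\Delta\ge0$. The defaults are $\mathcal W=\mathcal W_\chi$ and $w_0\equiv1$. We use two assumptions.

**(A1)** *Source accuracy.* With probability at least $1-\delta$,
$$
|\langle w,\hat R_j^a-R_j^a\rangle|\le\Delta\qquad\text{for all }j\le M,\ a\in A,\ w\in\mathcal W.
$$

**(A2)** *Exchangeability.* The tasks $\tau_0,\tau_1,\dots,\tau_M$ are exchangeable.

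Assumption (A1) concerns only how well each source knows itself. Write $\operatorname{err}_j$ for the error of the rule fitted on task $j$.

**Theorem 2** (Upper bound)**.** *In the setting of Section 2.1, let $\Lambda=\log(2e(p+2)/\delta^2)$ and*
$$
\varepsilon^\star=2\sqrt{\frac{5\chi\Lambda}{n}}+\sqrt{\frac{2\log\chi}{\delta M}}+2\Delta .
$$

*(a) Under (A1), for any sequence of source tasks, with probability at least $1-2\delta$,*
$$
\sup_{w\in\mathcal W}\ \#\{1\le j\le M:\operatorname{err}_j(w)>\varepsilon^\star\}<\delta M .
$$

*(b) Under (A1) and (A2), for each fixed $w\in\mathcal W$,*
$$
\mathbb P\{\operatorname{err}_0(w)>\varepsilon^\star\}\le3\delta .
$$

*(c) Without either assumption, for any target task, with probability at least $1-\delta$, every density $w$ satisfies*
$$
\operatorname{err}_0(w)\le2\sqrt{5\chi\Lambda/n}+\|w-w_0\|_1 .
$$

In particular, $\varepsilon^\star\le\varepsilon$ when $n\ge180\chi\Lambda/\varepsilon^2$, $M\ge18\log\chi/(\delta\varepsilon^2)$ and $\Delta\le\varepsilon/6$.

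Part (a) assumes no relation between the tasks. Exchangeability serves only to make the target a typical member of the sequence. Part (c) shows that unsuitable sources do not destroy the guarantee provided by a good guess of the weights.

The theorem also controls the decile version of the conditional coverage error used to evaluate DC-CP. Fix ten strata in advance, and suppose that the test distribution conditioned on each has a density in $\mathcal W$. By (b) and a union bound, all ten coverage errors are at most $\varepsilon^\star$ with probability at least $1-30\delta$. The strata need not be disclosed to the algorithm.

**Proposition 3** (Source accuracy)**.** *Assumption (A1) can be met in each of the following cases.*

*(i) The source loss laws are known. Then $\Delta=0$.*

*(ii) With probability at least $1-\delta$, all estimates $\hat R_j^a$ have $L^2(P)$ error at most $\Delta/\sqrt\chi$.*

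*(iii) $\mathcal W$ is the convex hull of a finite set $\mathcal W_0$ of densities bounded by $\chi$, and each source has $m\ge\chi\Lambda'$ further examples, where $\Lambda'=\log(2M|A||\mathcal W_0|/\delta)$. Then $\Delta=6\sqrt{\chi\Lambda'/m}$ suffices, for arbitrary loss laws.*

In case (iii), the size of the class affects only the amount of data per source. It enters neither $n$ nor $M$, and the source computation can be reused for any number of targets.

### 4.2 Main result II: both sample sizes are necessary

For the lower bounds, a method receives $P$, the complete laws of all $M$ source tasks, and $n$ target examples. Call it *$(\varepsilon,\delta,\chi)$-accurate* if $\mathbb P\{\operatorname{err}_0(w)>\varepsilon\}\le\delta$ for every finite $\mathcal X$, every $P$, every distribution of i.i.d. tasks with $p=2$, and every $w\in\mathcal W_\chi$.

**Theorem 4** (Lower bounds)**.** *Let $\nu=\alpha(1-\alpha)$, $0<\varepsilon\le\nu^2/32$, $0<\delta\le1/8$ and $\chi\ge2$. Every $(\varepsilon,\delta,\chi)$-accurate method satisfies*
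$$
\text{(a)}\quad M\ge\frac{\nu^2\log\chi}{64\,\delta\varepsilon^2},
\qquad\qquad
\text{(b)}\quad n\ge\frac{\nu^2\chi}{8\varepsilon^2}\log\frac1{4\delta}.
$$
*Bound (a) holds for every finite $n$. Bound (b) holds for every $M$, even if the method is given $w$.*

Part (b) is a standard two-point bound, included to identify the oracle rate. Part (a) gives the number of tasks required to reach it without weights.

### 4.3 A polynomial-time variant

RCP maintains exponentially many candidate shifts. Section A.3 describes *spectral RCP*, which maintains one kernel of rank at most $(p+1)M$. Given evaluations of the estimated profiles and their inner products under $P$, it uses polynomially many standard matrix operations and scalar convex minimizations. It takes none of $\chi$, $\delta$ or $\Delta$ as input.

**Theorem 5** (Spectral RCP)**.** *In the setting of Section 2.1, assume (A2). Let $d=p+1$ and*
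$$
\Delta_2^2=\frac1M\sum_{j=1}^M\sum_{a\in A\setminus\{-\}}\mathbb E\|\hat R_j^a-R_j^a\|_2^2 .
$$
*For each fixed density $w\in L^2(P)$, spectral RCP satisfies*
$$
\mathbb E\operatorname{err}_0(w)\le\|w\|_2\Big(4\sqrt{d/n}+2\sqrt{d/M}+3\Delta_2\Big).
$$

## 5 Discussion and conclusion

Uncertainty information can be transferred without a model for how difficulty transfers. With accurately estimated profiles, order $\log\chi/(\delta\varepsilon^2)$ exchangeable sources give the same target sample complexity as knowledge of the density ratio, and fewer do not. The information to transfer is where a small-sample calibration failed on each source.

The results have three limitations.

(i) *The shift must not be tailored to the target task.* The remark in Section B.4 shows that, without further structure, no method can remove this condition.

(ii) *The sources must be numerous, well sampled and exchangeable with the target.* Earlier fine-tunings of one pretrained model are a natural example, whereas a single simulator paired with a single experiment is not. We also treat $P$ as known. Dimension does not affect $n$ or $M$, but it can affect the source data needed for (A1).

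(iii) *Coverage is approximate and thresholds are randomized.* Efficiency is measured by pinball loss rather than by set size alone. We do not know whether the logarithmic dependence of $M$ on $\chi$ can be attained in polynomial time, and we report no experiments.

## A Algorithm and method details

We fix measurable versions of all functions. With $\Lambda$ as in Theorem 2, set
$$
\beta=\sqrt{\frac{n\Lambda}{5\chi}},\qquad \lambda=\frac{2\beta}n,\qquad k=\lceil\delta M\rceil,\qquad \gamma=\sqrt{\frac{2\log\chi}{k}} .
$$
Write $\bar w=\min\{w,1/(2\lambda)\}$ and $H(w)=\mathbb E_P[w\log w]$.

### A.1 Calibration within a task

**Algorithm 1: $\mathrm{Cal}(\pi)$.**

*Input:* a finitely supported distribution $\pi$ on $\mathcal W$, and i.i.d. examples $(X_t,S_t)_{t\le n}$ from one task, with $X_t\sim P$.

Set $L_0(w,a)=1$ for all $w$ and $a$. For $t=1,\dots,n$:

1. Put $\omega_a(x)=\mathbb E_{w\sim\pi}[L_{t-1}(w,a)\,\bar w(x)]$ for $a\in A$.
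2. Define
$$
q_t(x)=\operatorname{clip}_{[0,1]}\frac{\omega_+(x)-\omega_-(x)+\sum_{i=1}^p\omega_i(x)g_i(x)}{\sum_{i=1}^p\omega_i(x)} .
$$
If the denominator vanishes, then every $\omega_a(x)$ vanishes, and we set $q_t(x)=1$.
3. Put $\eta_t=\mathbf 1\{S_t>q_t(X_t)\}-\alpha$, and update
$$
\xi_t(w,a)=\lambda\,\bar w(X_t)\,f_a(X_t,q_t(X_t))\,\eta_t,\qquad L_t=L_{t-1}(1+\xi_t).
$$

*Output:* the rule that uses $q_t(x)$, with $t$ drawn uniformly from $\{1,\dots,n\}$ afresh for each test input.

Since $|\xi_t|\le1/2$, every $L_t$ is positive.

### A.2 Transfer across tasks

A *record* is a sequence $\sigma=((j_1,a_1),\dots,(j_s,a_s))$ with $0\le s\le k$, $1\le j_1<\dots<j_s\le M$ and $a_i\in A$. It lists some sources and one kind of error for each. Its candidate shift is
$$
w_\sigma=\arg\max_{w\in\mathcal W}\Big\{\gamma\sum_{i=1}^s\langle w,\hat R_{j_i}^{a_i}\rangle-H(w)\Big\}. \tag{3}
$$
The empty record has weight $v(\varnothing)=1$. Appending $(j,a)$ to a record $\sigma$ gives weight
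$$
v(\sigma,(j,a))=v(\sigma)\,\frac{\delta}{2|A|}\exp\big(\beta\langle w_\sigma,\hat R_j^a\rangle-\beta\Delta-\Lambda\big). \tag{4}
$$
Let $Z_j$ be the total weight of the records that use only sources $1,\dots,j$. Thus $Z_0=1$.

**Algorithm 2: RCP.** For $j=1,\dots,M$:

1. Let $\pi_j$ put mass $1/2$ on $w_0$, and mass $v(\sigma)/(2Z_{j-1})$ on $w_\sigma$ for each record $\sigma$ that uses only sources before $j$.
2. Run $\mathrm{Cal}(\pi_j)$ on $n$ examples of source $j$. Call the profile of the resulting rule $R_j$.
3. From that rule and further information about source $j$, form estimates $\hat R_j^a:\mathcal X\to[-1,1]$.

For the target, draw $J$ uniformly from $\{1,\dots,M\}$ and run $\mathrm{Cal}(\pi_J)$.

### A.3 Spectral RCP

Here $f$, $R$ and $\hat R$ denote vectors indexed by $A\setminus\{-\}$, so they have $d=p+1$ coordinates. We identify a positive semidefinite finite-rank operator $K$ on $L^2(P)$ with its kernel, and write $\|R\|_K^2=\sum_a\langle R^a,KR^a\rangle$.

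The subroutine $\mathrm{KCal}(K)$ works as follows. At step $t$, define
$$
F_t(x,q)=\sum_{s<t}K(x,X_s)\,e_s^\top f(x,q),\qquad e_s=\eta_s f(X_s,q_s(X_s)).
$$
Set $q_t(x)=1$ if $F_t(x,1)\ge0$. Otherwise set $q_t(x)=0$ if $F_t(x,0)\le0$. In the remaining case, take the root in $(0,1)$ of the affine function $F_t(x,\cdot)$. The output is again the uniform mixture of the $q_t$.

For positive semidefinite $B$ of finite rank, define
$$
\Psi(B,u)=Mu-\log\det(I-B/u),\qquad u\ge1,\quad u>\|B\|_{\rm op}.
$$
Start from $B_0=0$. For source $j$, let $u_j$ minimize $\Psi(B_{j-1},\cdot)$, and run $\mathrm{KCal}(K_j)$ with
$$
K_j=\frac1M\Big[(u_jI-B_{j-1})^{-1}-u_j^{-1}I\Big].
$$
Estimate the profile by $\hat R_j:\mathcal X\to[-1,1]^d$, and put
$$
c_j=\|\hat R_j\|_{K_j},\qquad B_j=B_{j-1}+\frac{\sum_a\hat R_j^a\otimes\hat R_j^a}{2(d+Mc_j^2)} .
$$
The target runs $\mathrm{KCal}(K_J)$ for a uniform $J$. All these operators act on the span of the estimated profiles, so they can be computed from the Gram matrix.

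## B Proofs

### B.1 An exponential bound within one task

**Lemma 6.** *For every task and every $\pi$, the profile $R$ of $\mathrm{Cal}(\pi)$ satisfies $\mathbb E\,G\le1$, where*
$$
G=\mathbb E_{w\sim\pi}\frac1{|A|}\sum_{a\in A}\exp\big(\beta\langle w,R^a\rangle-\Lambda\big).
$$

*Proof.* Write $\operatorname{Av}$ for the average over $w\sim\pi$ and uniform $a\in A$.

**Step 1 (the average of $L_t$ never increases).** We have
$$
\operatorname{Av}L_t-\operatorname{Av}L_{t-1}=\frac{\lambda}{|A|}\,\eta_t\,F(q_t(X_t)),\qquad F(q)=\sum_{a\in A}\omega_a(X_t)f_a(X_t,q).
$$
Either $F\equiv0$, or $F$ is affine and strictly decreasing and $q_t(X_t)$ is its clipped root.

- If the root lies in $[0,1]$, the increment is zero.
- If the root exceeds $1$, then $F(1)>0$, and $\eta_t=-\alpha$ because $S_t\le1$.
- If the root is negative, then $F(0)<0$, and $\eta_t=1-\alpha$ because $S_t>0$.

Hence $\operatorname{Av}L_n\le1$ for every sample.

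**Step 2 (from the sample to the population).** Fix $(w,a)$. Let $\mathbb E_{t-1}$ condition on the first $t-1$ examples, and put $m_t=\mathbb E_{t-1}\xi_t$. The function $q_t$ depends only on those examples, so
$$
\sum_{t=1}^nm_t=n\lambda\langle\bar w,R^a\rangle=2\beta\langle\bar w,R^a\rangle,\qquad \mathbb E_{t-1}\xi_t^2\le\lambda^2\chi .
$$
For $|\xi|\le1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. Therefore $\mathbb E_{t-1}(1+\xi_t)^{-1}\le\exp(-m_t+2\lambda^2\chi)$. By successive conditioning,
$$
\Gamma(w,a)=\prod_{t=1}^n\frac{e^{m_t-2\lambda^2\chi}}{1+\xi_t}=\frac{\exp\big(2\beta\langle\bar w,R^a\rangle-8\beta^2\chi/n\big)}{L_n(w,a)}
$$
has expectation at most $1$.

**Step 3 (removing the truncation).** The inequality $(w-c)_+\le w^2/(4c)$, with $c=1/(2\lambda)$, gives $\|w-\bar w\|_1\le\beta\chi/n$. Since $|R^a|\le1$ and $\Lambda=5\beta^2\chi/n$,
$$
\exp\big(\beta\langle w,R^a\rangle-\Lambda\big)\le\exp\big(\beta\langle\bar w,R^a\rangle-4\beta^2\chi/n\big)=\sqrt{L_n\Gamma}.
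$$
Cauchy–Schwarz and Step 1 give $G\le\sqrt{\operatorname{Av}\Gamma}$. Jensen's inequality and Step 2 give $\mathbb E\,G\le1$. □

### B.2 Learning a shift along a record

The next lemma is the usual regret bound for entropy regularization (Shalev-Shwartz, 2012). We include a proof because $\mathcal W$ may be infinite-dimensional.

**Lemma 7.** *The maximizer in (3) exists and is unique. Let $\sigma$ be a record of length $k$, and let $\sigma_i$ be its prefix of length $i$. For every $w\in\mathcal W$,*
$$
\frac1k\sum_{i=1}^k\langle w-w_{\sigma_{i-1}},\hat R_{j_i}^{a_i}\rangle\le\sqrt{\frac{2\log\chi}k}.
$$

*Proof.* Jensen's inequality gives $0\le H(w)\le\log\mathbb E_Pw^2\le\log\chi$. For $w_s=sw+(1-s)w'$ with $s\in(0,1)$, Pinsker's inequality gives
$$
\begin{aligned}
sH(w)+(1-s)H(w')-H(w_s)&=s\,\mathrm{KL}(w\|w_s)+(1-s)\,\mathrm{KL}(w'\|w_s)\\
&\ge\tfrac12s(1-s)\|w-w'\|_1^2 .
\end{aligned}\tag{5}
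$$
The set $\mathcal W$ is weakly compact in $L^2(P)$. The function $H$ is convex and, by Fatou's lemma, lower semicontinuous, so it is weakly lower semicontinuous. Thus, for bounded $U$,
$$
\Phi(U)=\max_{w\in\mathcal W}\{\gamma\langle w,U\rangle-H(w)\}
$$
is attained at some $w_U$. Applying (5) with $w'=w_U$ and letting $s\downarrow0$ gives
$$
\gamma\langle w,U\rangle-H(w)\le\Phi(U)-\tfrac12\|w-w_U\|_1^2 .
$$
This proves uniqueness. For $|V|\le1$, it also gives
$$
\Phi(U+V)\le\Phi(U)+\gamma\langle w_U,V\rangle+\sup_{z\ge0}(\gamma z-z^2/2)=\Phi(U)+\gamma\langle w_U,V\rangle+\gamma^2/2 .
$$
Sum this inequality along the record. Use $\Phi(0)\le0$ at the start and $\Phi(U)\ge\gamma\langle w,U\rangle-\log\chi$ at the end. The average in the lemma is then at most $\log\chi/(\gamma k)+\gamma/2=\sqrt{2\log\chi/k}$. □

### B.3 Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.*

**Step 1 (the total weight is small).** Let $G_j$ be the variable of Lemma 6 for source $j$. On the event in (A1), equation (4) and the definition of $\pi_j$ give
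$$
Z_j-Z_{j-1}\le\frac\delta2\sum_\sigma v(\sigma)\frac1{|A|}\sum_{a}e^{\beta\langle w_\sigma,R_j^a\rangle-\Lambda}\le\delta Z_{j-1}G_j ,
$$
where $\sigma$ ranges over the records that use only sources before $j$. Thus $Z_M\le\prod_j(1+\delta G_j)$ on that event.

Conditionally on the tasks and all earlier source data, $G_j$ has mean at most $1$. Hence $\mathbb E\prod_j(1+\delta G_j)\le e^{\delta M}\le e^k$. By Markov's inequality, with probability at least $1-2\delta$, the event in (A1) holds and
$$
\log Z_M\le k+\log(1/\delta)\le k\log(e/\delta). \tag{6}
$$
Steps 2 and 3 take place on this event.

**Step 2 (no record finds large errors).** Every record $\sigma$ of length $k$ has $v(\sigma)\le Z_M$. Expanding $\log v(\sigma)$ by (4) and using (6),
$$
\frac1k\sum_{i=1}^k\langle w_{\sigma_{i-1}},\hat R_{j_i}^{a_i}\rangle
\le\Delta+\frac{\Lambda+\log(2|A|/\delta)+\log(e/\delta)}\beta
=\Delta+\frac{2\Lambda}\beta . \tag{7}
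$$
By the choice of $\beta$, we have $2\Lambda/\beta=2\sqrt{5\chi\Lambda/n}$.

**Step 3 (no shift hurts $k$ sources).** Suppose that some $w\in\mathcal W$ has $\operatorname{err}_{j_i}(w)>\varepsilon^\star$ for sources $j_1<\dots<j_k$. By (2), there are $a_i\in A$ with $\langle w,R_{j_i}^{a_i}\rangle>\varepsilon^\star$. These pairs form a record. Applying (A1), Lemma 7 and (7) in turn,
$$
\varepsilon^\star<\frac1k\sum_{i=1}^k\langle w,R_{j_i}^{a_i}\rangle\le\Delta+\sqrt{\frac{2\log\chi}k}+\Delta+\frac{2\Lambda}\beta\le\varepsilon^\star .
$$
This is a contradiction. So each $w$ has at most $k-1<\delta M$ such sources, which proves (a).

**Step 4 (the target).** The distribution $\pi_j$ is computed from sources $1,\dots,j-1$ only. Under (A2), the tuples $(\tau_1,\dots,\tau_{j-1},\tau_0)$ and $(\tau_1,\dots,\tau_{j-1},\tau_j)$ have the same law. In both cases, the last task runs $\mathrm{Cal}(\pi_j)$ on $n$ fresh examples. Therefore, for fixed $w$,
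$$
\mathbb P\{\operatorname{err}_0(w)>\varepsilon^\star\}=\frac1M\sum_{j=1}^M\mathbb P\{\operatorname{err}_j(w)>\varepsilon^\star\}\le2\delta+\delta .
$$
This proves (b).

**Step 5 (an arbitrary target).** Apply Lemma 6 to the target, conditionally on $\pi_J$. With probability at least $1-\delta$, we have $G\le1/\delta$. Since $\pi_J$ gives $w_0$ mass at least $1/2$, this implies
$$
\beta\langle w_0,R^a\rangle\le\Lambda+\log(2|A|/\delta)\le2\Lambda\qquad\text{for all }a\in A .
$$
Part (c) follows from (2) and $|R^a|\le1$. □

*Proof of Proposition 3.* For (i), take $\hat R_j=R_j$. Part (ii) is the Cauchy–Schwarz inequality.

For (iii), evaluate the rule of source $j$ on its $m$ further examples, with independent threshold draws. For $w\in\mathcal W_0$, the variable $w(X)\eta f_a(X,q)$ has mean $\langle w,R_j^a\rangle$ and variance at most $\chi$, and it lies within $2\chi$ of its mean. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all $M|A||\mathcal W_0|$ empirical averages have error at most
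$$
\sqrt{\frac{2\chi\Lambda'}m}+\frac{4\chi\Lambda'}{3m}\le3\sqrt{\frac{\chi\Lambda'}m}=\frac\Delta2 .
$$
Choose $\hat R_j^a:\mathcal X\to[-1,1]$ so that its inner products with all $w\in\mathcal W_0$ match these averages to within $\Delta/2$. Take $\hat R_j^a=0$ if there is no such function. On the event above, $R_j^a$ is one such function. The triangle inequality gives (A1) on $\mathcal W_0$, and linearity extends it to the convex hull. □

### B.4 Proof of Theorem 4

Put $q_0=1-\alpha$ and $\theta=2\varepsilon/\nu\le1/64$.

**Step 1 (a family of loss laws).** For $u\in[-1,1]$, let $F_u$ have density $1+u(2s-1)$ on $(0,1]$. Under $F_u$,
$$
\mathbb P(S>q)=1-q+u\,q(1-q),\qquad
\mathbb E[\rho(S,q)-\rho(S,q_0)]=\tfrac12(q-q_0)^2-u\,b(q), \tag{8}
$$
where $b(q)=\int_{q_0}^qs(1-s)\,ds$ satisfies $|b|\le1$. The second identity follows by integrating $\partial_q\mathbb E\rho(S,q)=\alpha-\mathbb P(S>q)$.

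The function $q(1-q)$ is $1$-Lipschitz on $[0,1]$ and equals $\nu$ at $q_0$. Also $\sqrt{4\varepsilon}\le\nu/\sqrt8$. Hence any random threshold satisfies
$$
\mathbb E(q-q_0)^2\le4\varepsilon\quad\Longrightarrow\quad\mathbb E[q(1-q)]\ge(1-1/\sqrt8)\,\nu>\nu/2+\varepsilon . \tag{9}
$$

**Step 2 (the construction for (a)).** Assume $M\ge1$. Put $N=2M$ and $r=\lfloor4\delta N\rfloor+1$, so that $r\le N$. For a large integer $T$, let $P$ be uniform on
$$
\mathcal X=\{1,\dots,T\}\times\{\pm1\}^N .
$$
Given signs $\zeta\in\{\pm1\}^{N\times T}$, define $u_l(i,z)=\zeta_{l,i}z_l$. Task $l$ has loss law $F_{u_l(x)}$ at $x$. Sources and target are drawn independently and uniformly from these $N$ tasks.

For $s\in\{\pm1\}^r$, define
$$
w_s=\prod_{l\le r}(1+\theta s_lu_l).
$$
Under $P$, the $u_l$ are independent uniform signs. Thus $w_s$ is a density with $\mathbb E_Pw_s^2=(1+\theta^2)^r$.

Suppose that $r\theta^2\le\log\chi$, so that every $w_s$ lies in $\mathcal W_\chi$. Draw $\zeta$ and $s$ uniformly. We show that the method then fails with probability greater than $\delta$.

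**Step 3 (the rule cannot follow an unseen pattern).** With probability
$$
\frac rN\Big(1-\frac1N\Big)^M\ge\frac r{2N},
$$
the target index $l$ is at most $r$ and differs from every source index. Condition on such indices, and also on the following:

- all rows of $\zeta$ other than row $l$, and all coordinates of $s$ other than $s_l$;
- the target sample, and $\zeta_{l,i}$ for the at most $n$ values of $i$ that occur in it;
- the method's internal randomness.

The rule is now fixed. The sign $s_l$ and the remaining $\zeta_{l,i}$ are still independent and uniform.

Let $w^\circ=\prod_{l'\le r,\,l'\ne l}(1+\theta s_{l'}u_{l'})$. For $\phi(q)=q$ or $\phi(q)=b(q)$,
$$
\mathbb E_{w^\circ}[u_l\,\phi(q)]=\frac1T\sum_{i=1}^T\zeta_{l,i}\,c_i ,
$$
where the $c_i$ are fixed by the conditioning. They satisfy $|c_i|\le1$, because $w^\circ(i,\cdot)$ has mean $1$ for every $i$. The conditional second moment of this average is at most $n^2/T^2+1/T$. With conditional probability $1-o(1)$ as $T\to\infty$, uniformly over methods, we therefore have
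$$
|\mathbb E_{w^\circ}[u_lq]|\le\varepsilon,\qquad|\mathbb E_{w^\circ}[u_lb(q)]|\le\varepsilon . \tag{10}
$$

**Step 4 (one of two shifts defeats the rule).** Assume (10), and suppose that the error is at most $\varepsilon$ under both $w_\pm=w^\circ(1\pm\theta u_l)$. Average the two pinball comparisons with the constant $q_0\in\mathcal G$. By (8) and (10), this gives $\mathbb E_{w^\circ}(q-q_0)^2\le4\varepsilon$.

Since $\mathbb E_{w^\circ}u_l=0$ and $u_l^2=1$, equations (8)–(10) then give
$$
\tfrac12\big(\mathbb E_{w_+}\eta-\mathbb E_{w_-}\eta\big)=\theta\big(\mathbb E_{w^\circ}[q(1-q)]-\mathbb E_{w^\circ}[u_lq]\big)>\frac{\theta\nu}2=\varepsilon .
$$
This contradicts the two coverage bounds. So the rule fails for at least one value of $s_l$.

The overall failure probability is thus at least $(1-o(1))\,r/(4N)$. This exceeds $\delta$ for large $T$, because $r>4\delta N$. Some fixed pair $(\zeta,s)$ then violates accuracy.

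**Step 5 (conclusion of (a)).** An accurate method must therefore have $r\theta^2>\log\chi$. It follows that
$$
8\delta M+1\ge r>\frac{\nu^2\log\chi}{4\varepsilon^2}\ge2 ,
$$
and so $M\ge\nu^2\log\chi/(64\delta\varepsilon^2)$. This bound exceeds $1$. It therefore also rules out $M=0$, since a method may ignore a source.

**Step 6 (proof of (b)).** Let $\mathcal X=\{0,1\}$, $P(1)=1/\chi$ and $w=\chi\mathbf 1\{x=1\}$. Consider two equally likely tasks. Both have loss law $F_0$ at $x=0$, and they have laws $F_\theta$ and $F_{-\theta}$ at $x=1$. The sources are independent of the target, so they carry no information about its sign.

No rule has error at most $\varepsilon$ on both tasks. Otherwise, averaging (8) would give $\mathbb E_w(q-q_0)^2\le2\varepsilon$. By (9), the two miscoverage probabilities would then differ by $2\theta\,\mathbb E_w[q(1-q)]>2\varepsilon$.

Bounding relative entropy by chi-squared divergence, the two laws of the target sample satisfy
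$$
\mathrm{KL}\le\frac n\chi\int_0^1\frac{4\theta^2(2s-1)^2}{1-\theta}\,ds\le\frac{2n\theta^2}\chi .
$$
The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\tfrac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Hence $\delta\ge\tfrac14e^{-2n\theta^2/\chi}$, which is (b). □

**Remark (shifts that depend on the target).** Take $N$ arbitrarily large in Step 2, and let the shift be $1\pm\theta u_l$, where $l$ is the target index and the sign is uniform. Steps 3 and 4 apply with $w^\circ\equiv1$. For any $n$ and $M$, every method then fails with probability at least $1/2-o(1)$ as $N,T\to\infty$.

### B.5 Proof of Theorem 5

Write $|\cdot|$ for the Euclidean norm and $\|R\|_2^2=\sum_a\|R^a\|_2^2$. By (2), $\operatorname{err}(w)\le|\langle w,R\rangle|$.

**Step 1 (the kernels have trace at most one).** The function $\Psi(B_{j-1},\cdot)$ is convex. It diverges at infinity, and also at the left endpoint of its domain when that endpoint is excluded. So $u_j$ exists. The right derivative at $u_j$ is nonnegative and equals $M-M\operatorname{tr}K_j$. Thus $\operatorname{tr}K_j\le1$, and $K_j$ is positive semidefinite by construction.

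**Step 2 (calibration within a task).** Write $K(x,x')=\varphi(x)^\top\varphi(x')$, with $\mathbb E_P|\varphi|^2=\operatorname{tr}K\le1$. Let $U_t=\sum_{s\le t}\varphi(X_s)e_s^\top$. The choice of $q_t$ ensures $\eta_tF_t(X_t,q_t(X_t))\le0$. In the Frobenius norm,
$$
\|U_t\|^2=\|U_{t-1}\|^2+2\eta_tF_t(X_t,q_t(X_t))+|\varphi(X_t)|^2|e_t|^2\le\|U_{t-1}\|^2+d\,|\varphi(X_t)|^2 .
$$
Hence $\mathbb E\|U_n\|^2\le nd$. The matrix $U_n-n\,\mathbb E_P[\varphi R^\top]$ is a sum of martingale differences, and its second moment is also at most $nd$. Since $\|R\|_K=\|\mathbb E_P[\varphi R^\top]\|$, we obtain
$$
\mathbb E\|R\|_K^2\le4d/n . \tag{11}
$$

**Step 3 (the operator stays bounded).** Put
$$
C_j=(u_jI-B_{j-1})^{-1/2}(B_j-B_{j-1})(u_jI-B_{j-1})^{-1/2}.
$$
This operator is positive semidefinite, and
$$
\operatorname{tr}C_j=\frac{\|\hat R_j\|_2^2/u_j+Mc_j^2}{2(d+Mc_j^2)}\le\frac12 .
$$
It follows that $u_j>\|B_j\|_{\rm op}$, and that
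$$
\Psi(B_j,u_j)-\Psi(B_{j-1},u_j)=-\log\det(I-C_j)\le-\log(1-\operatorname{tr}C_j)\le\log2 .
$$
Since $\min_u\Psi(B_0,u)=M$, we conclude that
$$
M\|B_M\|_{\rm op}\le\min_u\Psi(B_M,u)\le M(1+\log2)\le2M .
$$

**Step 4 (conclusion).** Step 3 gives
$$
\sum_{j=1}^M\frac{|\langle w,\hat R_j\rangle|^2}{2(d+Mc_j^2)}=\langle w,B_Mw\rangle\le2\|w\|_2^2 .
$$
By Cauchy–Schwarz,
$$
\frac1M\sum_{j=1}^M|\langle w,\hat R_j\rangle|\le2\|w\|_2\Big(\frac dM+\frac1M\sum_{j=1}^Mc_j^2\Big)^{1/2}.
$$
By Step 1, $c_j\le\|R_j\|_{K_j}+\|\hat R_j-R_j\|_2$. Minkowski's inequality and (11) therefore give
$$
\Big(\mathbb E\,\frac1M\sum_jc_j^2\Big)^{1/2}\le2\sqrt{d/n}+\Delta_2 .
$$
Replacing $\hat R_j$ by $R_j$ in the average costs at most $\|w\|_2\Delta_2$ in expectation. Thus
$$
\frac1M\sum_{j=1}^M\mathbb E\operatorname{err}_j(w)\le\|w\|_2\Big(2\sqrt{d/M}+4\sqrt{d/n}+3\Delta_2\Big).
$$
By the exchangeability argument in Step 4 of Section B.3, the left side equals $\mathbb E\operatorname{err}_0(w)$. □
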